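# Minimax rates for heterogeneous mediation effects with discrete mediators

Claude

*Autonomous unpublished manuscript*

## Abstract

The cross-world conditional mean determines how natural direct and indirect effects vary with covariates. Qi and Zhang (2026) gave a doubly robust representation of this function. We ask how accurately it can be estimated by any method. We assume a bounded outcome, a mediator with a fixed finite number of values, positivity, $s$-Hölder nuisance functions and a $\gamma$-Hölder target with $\gamma\ge s$. The $d$ covariates have an unknown density bounded away from zero and infinity. We determine the pointwise minimax exponent for every $s\notin(1,2)$, and for every $s$ when $d\le12$. For $s\le1$ and $\kappa=2+d/\gamma$, it is
$$\min\Big\{\frac1\kappa,\ \frac2{\kappa+d/(2s)},\ \frac5{\kappa+3d/(2s)}\Big\}.$$
The first two terms give the exponent for a conditional average treatment effect. The third is the smallest when $d/s>6\kappa$. In that range, natural effects are harder to estimate than an equally smooth total effect by a power of the sample size. A matching estimator attains the rate without estimating the covariate density, and the lower bound matches it up to an arbitrarily small power of the sample size.

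## 1 Introduction

A treatment may act through a mediator in some people and bypass it in others. Such variation is described by the cross-world conditional mean $\tau(x)=\mathbb E[Y(1,M(0))\mid X=x]$. This function is central to the quadruply robust framework of Qi and Zhang (2026), whose fourth scenario allows $\tau$ to be simple when the propensity score and outcome regression are not. Their nonparametric theory takes the convergence rate for $\tau$ as given. We determine the best possible rate, and show that the cross-world structure can make it worse than the rate for a total effect.

**Problem setup.** We observe $N$ independent copies of $(Y,A,X,M)$. Here $|Y|\le1$, $A\in\{0,1\}$, $X\in[0,1]^d$, and $M$ takes a fixed number $J\ge2$ of values. Let $f_a(m\mid x)=\mathbb P(M=m\mid A=a,X=x)$ and $\mu_a(x,m)=\mathbb E[Y\mid A=a,X=x,M=m]$, and put
$$\tau_{a,a'}(x)=\sum_m\mu_a(x,m)f_{a'}(m\mid x).$$
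Under the usual identification conditions (Tchetgen Tchetgen and Shpitser, 2012), $\tau=\tau_{1,0}$. The conditional direct, indirect and total effects are
$$\mathrm{NDE}=\tau_{1,0}-\tau_{0,0},\qquad \mathrm{NIE}=\tau_{1,1}-\tau_{1,0},\qquad \mathrm{TE}=\tau_{1,1}-\tau_{0,0}.$$

Replacing $Y$ by a random sign with mean $Y$ changes none of these functions. We may therefore assume that $O=(A,M,Y)$ takes finitely many values. Let $p(x)$ be its vector of conditional probabilities. Each target has the form
$$\vartheta(x)=\psi(p(x)),\qquad\psi=\Psi_1/\Psi_0,$$
where $\Psi_0,\Psi_1$ are known polynomials. For TE both are quadratic.

Our general theorems allow any finite-valued $O$ and any such ratio, with $\Psi_0>0$ on a compact set $\mathcal K$ of probability vectors. For the four targets above, $\mathcal K$ is given by the positivity condition $\mathbb P(A=a,M=m\mid X)\ge c_0$, with a fixed $0<c_0\le1/(8J)$.

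A function is in $\mathcal H^s(L)$ if its derivatives of orders $1,\dots,\lceil s\rceil-1$ are bounded by $L$, and those of order $\lceil s\rceil-1$ are Hölder with exponent $s-\lceil s\rceil+1$ and constant $L$.

**Assumption 1 (Model).** Fix $d\ge1$, $0<s<\infty$, $\gamma\in[s,\infty]$, $L>0$ and $C_0>1$.

- (a) The density of $X$ lies in $[1/C_0,C_0]$.
- (b) The function $p$ takes values in $\mathcal K$, and its coordinates are in $\mathcal H^s(L)$.
- (c) The target $\vartheta$ is in $\mathcal H^\gamma(L)$. If $\gamma=\infty$, it is instead a polynomial of at most a fixed known degree.

For a fixed $x_0\in[0,1]^d$, let $R_N=\inf_{\hat\vartheta}\sup\mathbb E|\hat\vartheta-\vartheta(x_0)|$, with the supremum over this model. Write $\underline s=\min(s,1)$ and $\kappa=2+d/\gamma$, and define
$$\rho_1=\frac1\kappa,\qquad
\rho_2=\frac{1+\max(s,1)}{\kappa+d/(2\underline s)},\qquad
\rho_3=\begin{cases}5/\{\kappa+3d/(2s)\},&s\le1,\\ 3s/d,&s>1.\end{cases}$$

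**Our contribution.** The main result is the following.

**Theorem 1.1 (Minimax exponents).** Let Assumption 1 hold.

(a) Suppose that $s\le1$ or $d(2-s)\le6s\kappa$. For each of $\tau$, NDE and NIE,
$$R_N=N^{-\min(\rho_1,\rho_2,\rho_3)+o(1)}.$$

(b) For TE and every $s>0$, $R_N=N^{-\min(\rho_1,\rho_2)+o(1)}$.

The condition in (a) holds whenever $s\notin(1,2)$ or $d\le12$. The theorem rests on two general results.

- *Estimation.* Section 3 gives one matching estimator for all ratios of polynomials. Its risk bound has no logarithmic loss.
- *Impossibility.* Section 4 gives lower bounds under conditions that can be checked along a single line in the probability simplex.

## 2 Background and Related Works

Tchetgen Tchetgen and Shpitser (2012, 2014) developed multiply robust estimators for average natural effects and for parametric models of conditional direct effects. Qi and Zhang (2026) estimate the function $\tau$ doubly robustly. When nuisance functions are fitted at the usual rate $N^{-s/(2s+d)}$, a product-of-errors bound gives $N^{-2s/(2s+d)}$. We know of no earlier minimax rate for conditional natural effects.

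The closest result concerns total effects. Kennedy, Balakrishnan, Robins and Wasserman (2024) obtained the exponent $\min\{1/\kappa,\,2/(\kappa+d/(2s))\}$. Their higher-order estimator requires sufficiently accurate knowledge of the covariate distribution. Liu and Neykov (2026) study global loss. Theorem 1.1(b) agrees with the exponent of Kennedy et al. for $s\le1$. For $s>1$ and $d/s>2\kappa$, it shows that their exponent cannot be attained under Assumption 1 alone.

**Table 1.** Minimax exponents under Assumption 1 for $s\le1$.

| Regime | Total effect | $\tau$, NDE, NIE |
|---|---|---|
| $d/s\le2\kappa$ | $\rho_1$ | $\rho_1$ |
| $2\kappa<d/s\le6\kappa$ | $\rho_2$ | $\rho_2$ |
| $d/s>6\kappa$ | $\rho_2$ | $\rho_3<\rho_2$ |

Several ingredients have precedents. Robins et al. (2008) and Shen et al. (2020) use unusually close pairs to estimate a constant variance, and Gao and Han (2020) use them for treatment effects. Lower bounds from mixtures of local perturbations follow Robins et al. (2009).

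Two further preprints on the variance problem are cited from memory, and no result of theirs is used. Dobriban et al. (2026) combine close pairs with polynomial fits at a second scale. Their exponent, $2(s+1)/(d+4)$, is our $\rho_2$ for $s>1$ and $\gamma=\infty$. Aronow and Lopatto (2026) obtain lower bounds by perturbing a rough design together with the regression function. We use both ideas and claim no priority for the quadratic phenomenon. What is new here is the treatment of targets of higher degree, including the third exponent and its optimality.

## 3 Three-Scale Matching Estimation

### 3.1 A matching estimator

Two units with the same covariates, one treated and one untreated, give an unbiased comparison for TE. Even with a binary mediator, $\tau$ involves three groups: the untreated, and the treated at each mediator value. Tight triples are much rarer than tight pairs. We therefore use a tight pair for the quadratic part of the target, a third unit at an intermediate distance for the cubic part, and ordinary neighbors for the rest.

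**Scales.** Let $\rho=\min(\rho_1,\rho_2,\rho_3)$, and set
$$r=N^{-\rho},\qquad h=r^{1/\gamma},\qquad b=1\wedge(rN^{2s/d})^{1/(2\underline s)},\qquad b'=1\wedge(rN^{3s/d})^{1/s}.$$
If $\Psi_0$ and $\Psi_1$ have degree at most two, use $\rho=\min(\rho_1,\rho_2)$ and $b'=1$ instead.

Take a cube of side $h$ in $[0,1]^d$ that contains $x_0$. Divide it into a large fixed number of equal blocks, and divide these into cells of side $\ell\asymp N^{-1/d}$. Since $\rho_3<4s/d$,
$$b'<1\quad\Longrightarrow\quad s\le1,\quad b\le b',\quad \ell^{4s}\lesssim r.\tag{3.1}$$

Let $Z_i$ be the indicator vector of $O_i$. Fix interpolation nodes inside the unit cube for polynomials of degree $\lceil s\rceil-1$. A *stencil* in a cell consists of one observation in a sufficiently small neighborhood of each rescaled node. Interpolating its $Z_i$ gives a random polynomial $\hat p(\cdot)$. For $s\le1$, a stencil is a single observation.

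A cell is *usable* if it contains distinct observations, relabeled $1,2,3$, with
$$|X_2-X_1|\le b\ell,\qquad|X_3-X_1|\le b'\ell,$$
and also contains the fixed number of disjoint stencils needed below. All selections depend only on covariates.

**Reducing the degree.** Let $F(x,p)$ be a polynomial in $p$ of degree at most $D=\max(2,\deg\Psi_0,\deg\Psi_1)$. For $k=D,\dots,2$, take $k$ new stencils $\hat p_{k1},\dots,\hat p_{kk}$. If $k=3$ and $b'<1$, use $\hat p_{31}\equiv Z_3$. For each current monomial $c_I(x)p^{i_1}\cdots p^{i_k}$, subtract $c_I(x)\prod_j\{p-\hat p_{kj}(x)\}^{i_j}$. Superscripts here denote coordinates, and $i_1\le\dots\le i_k$.

Each step lowers the degree. We obtain the exact identity
$$F(x,p)=F_1(x,p)+\sum_{k=2}^D\sum_{|I|=k}c_I(x)\prod_{j=1}^k\{p-\hat p_{kj}(x)\}^{i_j},\tag{3.2}$$
with $F_1$ affine in $p$. Define the cell statistic, which is linear in $F$, by
$$\mathcal T[F]=\frac12\sum_{(j,j')\in\{(1,2),(2,1)\}}\Big[F_1(X_j,Z_j)+\sum_{|I|=2}c_I(X_j)\{Z_j-\hat p_{21}(X_j)\}^{i_1}\{Z_{j'}-\hat p_{22}(X_{j'})\}^{i_2}\Big].$$

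**Algorithm 1.**

1. Select $\lceil cr^{-2}\rceil$ usable cells in each block, for a small constant $c>0$. Let $x_C$ be the first matched covariate in cell $C$.
2. Let $U(x)$ list the monomials in $(x-x_0)/h$ of degree at most $\lceil\gamma\rceil-1$. If $\gamma=\infty$, use the known degree.
3. Solve the linear equations $\sum_CU(x_C)\,\mathcal T_C[\Psi_1-(U^\top\alpha)\Psi_0]=0$ for $\hat\alpha$.
4. Return $\hat\vartheta(x_0)=U(x_0)^\top\hat\alpha$, clipped to $[\min_{\mathcal K}\psi,\max_{\mathcal K}\psi]$. If Step 1 or 3 fails, return any fixed value in this interval.

### 3.2 Theoretical properties of the matching estimator

**Lemma 3.1 (Bias in one cell).** Let Assumption 1 hold. Suppose that on a usable cell the coefficients of $F$ are bounded and have Lipschitz constants $O(1/\ell)$. Then $\mathcal T[F]$ is bounded and, conditionally on all covariates,
$$\mathbb E\mathcal T[F]=\tfrac12\{F(X_1,p(X_1))+F(X_2,p(X_2))\}+O(r).$$

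**Theorem 3.1 (Convergence).** Uniformly under Assumption 1,
$$\mathbb E|\hat\vartheta(x_0)-\vartheta(x_0)|\lesssim N^{-\min(\rho_1,\rho_2,\rho_3)}.$$
The term $\rho_3$ may be omitted if $\Psi_0$ and $\Psi_1$ have degree at most two.

Thus the ordinary regression rate $N^{-1/\kappa}$ is attained whenever $s\ge d/(2\kappa)$. The theorem also covers conditional interventional effects and identified path-specific effects when all mediators and intermediate confounders take finitely many values, since their formulas are rational in $p$.

## 4 Minimax Lower Bounds

### 4.1 Two geometric conditions

Interiors, directions and derivatives are taken within the hyperplane $\sum_op_o=1$. Let $p_*$ be an interior point of $\mathcal K$.

- We call $\psi$ *curved* at $p_*$ if $\nabla\psi(p_*)\ne0$ and, for some direction $\xi$ and some $c\ne0$,
$$\psi(p_*+u\xi)=\psi(p_*)+cu^2+O(u^3).$$
- We call $\psi$ *inflected* at $p_*$ if, for some $\xi$ and some $c\ne0$,
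$$\psi(p_*+u\xi)=\psi(p_*)+cu^3+O(u^4),$$
and $\nabla\psi(p_*)$ and $\nabla^2\psi(p_*)\xi$ are linearly independent.

An inflected $\psi$ is also curved, because its Hessian does not vanish on the tangent space of the level set.

**Lemma 4.1.** TE is curved at some point. Each of $\tau$, NDE and NIE is inflected at some point.

### 4.2 Lower bounds for arbitrary estimators

**Theorem 4.1.** Consider the model of Assumption 1 and fix $\delta>0$. For all large $N$:

(a) if $\psi$ is curved at some point, then $R_N\ge N^{-\min(\rho_1,\rho_2)-\delta}$;

(b) if $\psi$ is inflected at some point and $s\le1$, then $R_N\ge N^{-\min(\rho_1,\rho_2,\rho_3)-\delta}$.

Curvature allows a shift in the target to be hidden from isolated observations. Inflection allows it to be hidden from pairs. Small perturbations of the covariate density select between these devices according to the local arrangement of the sample. Only rare arrangements then carry information.

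For $s>1$, the inequality $\rho_2\le\rho_3$ is equivalent to $d(2-s)\le6s\kappa$. Theorem 1.1 therefore follows from Theorems 3.1 and 4.1 and Lemma 4.1.

**Remark 1 (A correct linear model for $\tau$).** When $\gamma=\infty$, the upper bound controls all polynomial coefficients, and the lower bound uses constant targets. Theorem 1.1(a) then also holds for $\theta=\mathbb E\tau(X)$, estimated by averaging the fitted function. For example, take a linear $\tau$, Lipschitz nuisance functions and $d=20$. The exponent is $5/32$, compared with $1/11$ from the product-of-errors bound and $1/6$ for a linear total effect.

## 5 Discussion

In the model studied here, natural and total effects attain the ordinary regression rate under the same condition, $s\ge d/(2\kappa)$. Their rates separate when $s\le1$ and $d/s>6\kappa$.

Several questions remain open. For $1<s<2$ and $d(2-s)>6s\kappa$, we show only that the exponent for natural effects lies between $3s/d$ and $\rho_2$. The lower bounds use an unknown design density and do not apply when it is known. The estimator uses the values of $s$ and $\gamma$, and we have not studied its finite-sample behavior. Continuous mediators and unequal nuisance smoothness are not covered.

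## References

Aronow, P. M. and Lopatto, P. (2026). Preprint on lower bounds for variance estimation under random design (cited from memory).

Dobriban, E., Mukherjee, R., Robins, J. M. and Wang, Z. (2026). Preprint on two-scale variance estimation under random design (cited from memory).

Gao, Z. and Han, Y. (2020). Minimax optimal nonparametric estimation of heterogeneous treatment effects. *NeurIPS*.

Kennedy, E. H., Balakrishnan, S., Robins, J. M. and Wasserman, L. (2024). Minimax rates for heterogeneous causal effect estimation. *Ann. Statist.* 52.

Kotecký, R. and Preiss, D. (1986). Cluster expansion for abstract polymer models. *Comm. Math. Phys.* 103.

Liu, S. and Neykov, M. (2026). Global minimax rates for heterogeneous treatment effect estimation. arXiv:2610.37496.

Qi, Z. and Zhang, Y. (2026). Quadruply robust methods for causal mediation analysis. arXiv:2601.22592.

Robins, J., Li, L., Tchetgen Tchetgen, E. and van der Vaart, A. (2008). Higher order influence functions and minimax estimation of nonlinear functionals. *IMS Collections* 2.

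Robins, J., Tchetgen Tchetgen, E., Li, L. and van der Vaart, A. (2009). Semiparametric minimax rates. *Electron. J. Stat.* 3.

Shen, Y., Gao, C., Witten, D. and Han, F. (2020). Optimal estimation of variance in nonparametric regression with random design. *Ann. Statist.* 48.

Tchetgen Tchetgen, E. J. and Shpitser, I. (2012). Semiparametric theory for causal mediation analysis. *Ann. Statist.* 40.

Tchetgen Tchetgen, E. J. and Shpitser, I. (2014). Estimation of a semiparametric natural direct effect model incorporating baseline covariates. *Biometrika* 101.

---

# SUPPLEMENTARY MATERIAL

**Notation.** Constants in $\lesssim$ do not depend on $N$ or on the law in the model. The symbol $\lesssim_{\log}$ also allows a fixed power of $\log N$. The $C^s$ norm is the Hölder norm, including the supremum norm.

## A Proofs of the results in Section 3

**Proof of Lemma 3.1.** Condition on all covariates. The interpolation weights are bounded and have Lipschitz constants $O(1/\ell)$. The same is therefore true of the $c_I$, and $\mathcal T[F]$ is bounded.

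Interpolation reproduces the Taylor polynomial of $p$. Hence the error $e=p-\mathbb E\hat p$ of a stencil satisfies
$$|e|\lesssim\ell^s,\qquad|e(X_1)-e(X_2)|\lesssim\ell^sb^{\underline s}.$$
For $s>1$, the second bound follows from $|\nabla e|\lesssim\ell^{s-1}$.

Take expectations in (3.2) at $(X_j,p(X_j))$. A coefficient of level $k$ depends only on stencils of higher levels, so every product factorizes. If $D\ge3$ and $b'=1$, the terms with $k\ge3$ contribute $O(\ell^{3s})=O(r)$. If $b'<1$, by (3.1) they contribute $O(\ell^{3s}b'^s+\ell^{4s})=O(r)$.

The affine term is estimated without bias. For a quadratic term, let $\bar c_j$, $e_j$, $e'_j$ be the mean coefficient and the two relevant error coordinates at $X_j$. The target minus the mean of its estimate is
$$\tfrac12(\bar c_1e_1e_1'+\bar c_2e_2e_2')-\tfrac12(\bar c_1e_1e_2'+\bar c_2e_2e_1')=\tfrac12(\bar c_1e_1-\bar c_2e_2)(e_1'-e_2').$$
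Since $|\bar c_1-\bar c_2|\lesssim b$, this is $O(\ell^{2s}b^{2\underline s})=O(r)$. ∎

**Proof of Theorem 3.1.** We first claim that
$$Nh^d(bb')^d\ge r^{-2}.\tag{A.1}$$
In the cases $b=b'=1$, $b<b'=1$ and $b'<1$, this inequality is respectively $\rho\le\rho_1$, $\rho\le\rho_2$ and $\rho\le\rho_3$. It also gives $\ell/h\to0$.

Except with exponentially small probability, the sample contains a Poisson sample of mean size $N/2$. Split that sample at random into independent parts, one for each observation required in a cell. By Assumption 1(a), cells are then usable independently, each with probability $\gtrsim(bb')^d$. By (A.1) and Chebyshev's inequality, Step 1 fails with probability $O(r^2)$.

Condition on covariates for which it succeeds. The $n\asymp r^{-2}$ cell statistics are bounded and independent. By Lemma 3.1, the matrix of the linear system, divided by $n$, has mean
$$n^{-1}\sum_CU(x_C)U(x_C)^\top\Psi_0(p(x_C))+o(1).$$
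Every block contributes equally. With sufficiently many blocks, $n^{-1}\sum_CUU^\top$ is close to the Gram matrix of the monomials on a unit cube. Since $\Psi_0$ is bounded below, the system has a bounded inverse except with probability $O(r^2)$.

Let $U^\top\alpha_0$ be the Taylor polynomial of $\vartheta$ at $x_0$, or $\vartheta$ itself if $\gamma=\infty$. Throughout the window, $\Psi_1(p(x))-U(x)^\top\alpha_0\Psi_0(p(x))=O(r)$. By Lemma 3.1, the averaged equations at $\alpha_0$ have mean $O(r)$ and variance $O(r^2)$. Thus $|\hat\alpha-\alpha_0|$ has expectation $O(r)$ on the event that the inverse is bounded. Clipping handles the remaining events. ∎

## B Proofs of the results in Section 4

### B.1 Proof of Lemma 4.1

For TE, take $M$ uniform and independent of $(A,Y)$, with
$$\mathbb P(A=1)=\frac{1+u}2,\qquad \mathbb E[Y\mid A=1]=\frac u{1+u},\qquad \mathbb E[Y\mid A=0]=\frac u{1-u}.$$
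The joint probabilities are affine in $u$, and $\mathrm{TE}=-2u^2/(1-u^2)$. The gradient of TE is nonzero, so TE is curved.

For the other targets, first let $M\in\{0,1\}$. Take $\mathbb P(A=1)=1/2$, $f_1(1)=(1+u)/2$ and $\mu_0\equiv0$. Complete the law as follows, where $y_m=\mathbb E[Y\mathbb 1\{A=1,M=m\}]$ is a linear coordinate of $p$.

| Target | $f_0(1)$ | $\mu_1(1)$ | $\mu_1(0)$ | $\psi$ | $\partial_{y_1}\psi/\partial_{y_0}\psi$ |
|---|---|---|---|---|---|
| $\tau$, NDE | $\frac{1-u}2$ | $\frac{1+2u}{4(1+u)}$ | $-\frac{1-2u}{4(1-u)}$ | $\frac{u^3}{2(1-u^2)}$ | $\frac{(1-u)^2}{(1+u)^2}$ |
| NIE | $\frac14$ | $\frac{1-2u}{4(1+u)}$ | $-\frac u{4(1-u)}$ | $\frac1{16}+\frac{3u^3}{8(1-u^2)}$ | $-\frac{1-u}{1+u}$ |

Again the joint probabilities are affine in $u$. The last column has nonzero derivative at zero, which gives the required linear independence. For $J>2$, split the level $M=0$ into $J-1$ equally likely levels. All base points are interior because $c_0\le1/(8J)$. ∎

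### B.2 The construction

Fix a direction $e$ with $\nabla\psi(p_*)^\top e\ne0$. For $(z,\theta)$ near $(p_*,\psi(p_*))$, let $\Phi(z,\theta)$ be the nearby point of $z+\mathbb Re$ at which $\psi=\theta$. This map is smooth.

If $\psi$ is curved, there is a smooth direction field $\xi_2(p)$ near $p_*$ along which the first derivative of $\psi$ is zero and the second is $\pm1$. If $\psi$ is inflected, the implicit function theorem also gives a smooth field $\xi_3(p)$ along which the first three derivatives are $0,0,-1$. Put $p=\Phi(z,\theta)$. Differentiating $\psi\circ\Phi=\theta$ gives, at $u=0$,
$$\partial_u^2\Phi(z+u\xi_2(p),\theta)=\mp\partial_\theta\Phi,\qquad
\partial_u^2\Phi(z+u\xi_3(p),\theta)=0,\qquad
\partial_u^3\Phi(z+u\xi_3(p),\theta)=\partial_\theta\Phi.\tag{B.1}$$

Let $\varphi:\mathbb R^d\to[0,1]$ be smooth and radial, equal to one on $|x|\le1$ and zero on $|x|\ge2$. Write $\varphi_a=\varphi(\cdot/a)$. We now redefine the scales. For $r=N^{-\rho}$ and $0\le t\le1$, set
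$$h=(r\log N)^{1/\gamma},\qquad\omega=\varphi_h(\cdot-x_0),\qquad\theta_t=\psi(p_*)+tr\omega^3.$$
If $\gamma=\infty$, take $h=1$ and $\omega\equiv1$.

Under the uniform design, samples from $\Phi(p_*,\theta_0)$ and $\Phi(p_*,\theta_1)$ have Kullback–Leibler divergence $O(Nh^dr^2)$. This tends to zero for $\rho>\rho_1$, which proves the bound with exponent $\rho_1$. Two cases remain.

- **Case I:** $\psi$ is curved and $\rho_2<\rho_1$. Then $\rho_2>2s/d$. Fix any $\rho\in(\rho_2,\rho_1)$.
- **Case II:** $\psi$ is inflected, $s\le1$ and $\rho_3<\min(\rho_1,\rho_2)$. Then $\rho_3>3s/d$. Fix any $\rho\in(\rho_3,\min(\rho_1,4s/d))$.

For a small fixed $\eta>0$, put
$$\ell=N^{-(1+\eta)/d},\qquad\varepsilon=\frac{\ell^s}{\log N},\qquad b^{2\underline s}=N^{3\eta}r\ell^{-2s},\qquad b'^s=N^{3\eta}r\ell^{-3s}.$$
Let $q=b^d$ in Case I and $q=(bb')^d$ in Case II. For small enough $\eta$, we have $\ell/h\to0$ and $b\to0$. In Case II also $b'\to0$ and $b/b'\to0$.

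The exponent of $N$ in $r^\kappa Nq$ is $-(\rho-\rho_2)(\kappa+d/(2\underline s))+O(\eta)$ in Case I. It is $-(\rho-\rho_3)(\kappa+3d/(2s))+O(\eta)$ in Case II. We can therefore choose $\eta$ so that
$$r^2Nh^dq\le N^{-c}\quad\text{for some }c>0\text{ and all large }N.\tag{B.2}$$

**Sites and fields.** For $v\in\mathbb Z^d$, let $Q_v=\ell(v+(-1,1)^d)$. Choose rescaled translates $\chi_v$ of one smooth function, supported in $Q_v$, with $\sum_v\chi_v^3=1$. Set $\beta_v=\omega\chi_v$. A *site* is an index $v$ for which $\beta_v$ is not identically zero on $[0,1]^d$. There are $n_*\lesssim(h/\ell)^d\lesssim N^{1+\eta}$ sites. Two sites are *adjacent* if their cubes meet, so each has at most $3^d$ adjacent sites, including itself.

A *field* is a pair of functions $\zeta=(z,g)$. Let $P_{t,\zeta}$ be the law of the Poisson process on $[0,1]^d\times\{\text{values of }O\}$ with intensity $2Ng(x)p_o(x)$, where $p=\Phi(z,\theta_t)$. Its score in $t$ is $r\sum_vS_v$, where
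$$S_v=\sum_{i:x_i\in Q_v}\nu_i,\qquad \nu_i=\beta_v(x_i)^3\,\partial_\theta\log\Phi_{o_i}(z(x_i),\theta_t(x_i)).$$
Each $S_v$ has mean zero.

**Moves.** A *move* at site $v$ and time $t$ is a replacement
$$(z,g)\longmapsto\big(z+\varepsilon u\beta_v\xi_m(p),\ g(1+G)\big),\qquad m\in\{2,3\}.$$
Here $u$ has bounded $C^s$ norm after $Q_v$ is rescaled to unit size, and $G=O(1/\log N)$ is supported in $Q_v$. Case I uses only $m=2$.

Fix an integer $B>(1+\eta)/\eta$. A field is *admissible* if it is obtained from $(p_*,1)$ with at most $B$ moves at each site.

For such a field, $g=1+O(1/\log N)$. Moreover, as long as $z-p_*$ is small in the rescaled $C^s$ norm, $\xi_m(p)$ is bounded in that norm, so the next move has norm $O(\varepsilon)$. The moves have bounded overlap. By induction, $z-p_*$ has rescaled norm $O(\varepsilon)$, and hence original $C^s$ norm $O(1/\log N)$. The function $\theta_t-\psi(p_*)$ has $C^s$ norm $o(1)$, and also $C^\gamma$ norm $o(1)$ if $\gamma<\infty$.

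Thus, for large $N$, the density $g/\int g$ and the conditional law $\Phi(z,\theta_t)$ satisfy Assumption 1. Their target is exactly $\theta_t$.

### B.3 Auxiliary lemmas

Let $\Lambda_a$ be the likelihood ratio of a move $a$, with respect to the law before the move. It depends only on the data in $Q_v$.

**Lemma B.1 (Local cancellation).** For each $v$, $t$ and admissible $\zeta$, there is a signed measure $\sigma_{v,t,\zeta}$ on moves at $v$. It depends measurably on $t$ and $\zeta|_{Q_v}$ only, has total mass zero, and has total variation at most $N^{-2\eta}$. Uniformly in $(v,t,\zeta)$, the residual
$$\mathcal R_v=rS_v+\int\Lambda_a\,\sigma_{v,t,\zeta}(da)$$
has mean zero and satisfies $n_*\mathbb E_{t,\zeta}\mathcal R_v^2\to0$.

**Lemma B.2 (Positive priors).** There are probability measures $\Pi_0,\Pi_1$ on admissible fields such that
$$\Big\|\int P_{1,\zeta}\,d\Pi_1-\int P_{0,\zeta}\,d\Pi_0\Big\|_{\rm TV}\to0.$$

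### B.4 Proof of Theorem 4.1

With probability tending to one uniformly, the Poisson process has at least $N$ points. Choosing $N$ of them at random gives an i.i.d. sample from a law in the model. The target at $x_0$ equals $\psi(p_*)$ under the mixture with $t=0$ and $\psi(p_*)+r$ under the mixture with $t=1$. By Lemma B.2, every estimator has maximal risk at least $r/4$ for large $N$. Since $\rho$ can be taken arbitrarily close to $\rho_2$ in Case I and to $\rho_3$ in Case II, the theorem follows. ∎

### B.5 Proofs of the auxiliary lemmas

**Proof of Lemma B.1.** Rescale $Q_v$ to have diameter one, and write $\beta=\beta_v$. Let $(x_i,o_i)_{i\le k}$ be the observations in $Q_v$. Their number is Poisson with mean $O(\lambda)$, where $\lambda=N\ell^d=N^{-\eta}$. Fix an integer $K$ with $\lambda^K\le N^{-4}$.

*Step 1: statistics generated by moves.* For $m\in\{2,3\}$, define
$$\mathcal L(w)=\prod_{i=1}^k\frac{\Phi_{o_i}\big(z(x_i)+w_i\beta(x_i)\xi_m(p(x_i)),\theta_t(x_i)\big)}{p_{o_i}(x_i)},$$
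$$[u_1,\dots,u_m]=\prod_{j=1}^m\Big(\sum_iu_j(x_i)\partial_{w_i}\Big)\mathcal L\Big|_{w=0}.$$
The bracket is symmetric and multilinear. The likelihood ratio of a move is
$$\Lambda_a=c_a\prod_i\{1+G(x_i)\}\;\mathcal L(\varepsilon u(x_1),\dots,\varepsilon u(x_k)),$$
where $c_a=1+o(1)$ does not depend on the data.

Say that a statistic $\Xi$ has *price at most* $C$ if some signed measure $\sigma$ of total variation at most $C$ satisfies $|\Xi-\int\Lambda_a\,d\sigma|\le CN^{-2}$ whenever $k\le K$. Prices are subadditive. We claim that, for $n\le K$, $|G_j|\le1$ and $\|u_j\|_{C^s}\le1$, the statistic
$$\mathbb 1\{k=n\}\sum_{\text{labelings of the points}}\ \prod_{j=1}^nG_j(x_j)\,[u_1,\dots,u_m]\tag{B.3}$$
has price $\lesssim_{\log}\ell^{-ms}$.

To see this, put $1+G=\alpha_0+\sum_{j=1}^n\alpha_jG_j$ on $Q_v$. Then $\prod_i\{1+G(x_i)\}$ is a polynomial in $\alpha$ of degree at most $K$. Its coefficient of $\alpha_0^0\alpha_1\cdots\alpha_n$ is the factor multiplying the bracket in (B.3). Interpolation recovers this coefficient from a finite grid within $1/\log N$ of $(1,0,\dots,0)$, with weights $\lesssim_{\log}1$.

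Next put $u=\sum_j\alpha'_ju_j$. For any fixed $D'$, interpolation in $\alpha'$ on a fixed grid and Taylor's theorem recover $\varepsilon^m[u_1,\dots,u_m]$ with bounded weights and error $O(\varepsilon^{D'})$. Take $D'$ large, multiply the two interpolation formulas, and absorb $c_a$ into the weights. This proves the claim. It extends to complex functions by multilinearity.

*Step 2: dependence on the configuration.* For a function $c(x_1,\dots,x_k)$, let $\|c\|_*$ be the infimum of the total variation in representations of $c$ as an integral of products $\prod_jG_j(x_j)$ with $|G_j|\le1$. For a function $u(y;x_1,\dots,x_k)$, define $\|u\|_*$ in the same way, with an additional factor in $y$ of $C^s$ norm at most one.

These norms are submultiplicative up to constants. Fourier inversion gives, for $0<a\le1$,
$$\|\varphi_a(x_i-x_j)\|_*\lesssim1,\qquad\|\varphi_a(y-x_i)\|_*\lesssim a^{-s}.$$
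Integrating (B.3), we find that $\mathbb 1\{k=n\}\,c\,[u_1,\dots,u_m]$, summed over labelings, has price
$$\lesssim_{\log}\ell^{-ms}\|c\|_*\prod_j\|u_j\|_*.\tag{B.4}$$
All representations used below are explicit Fourier integrals or finite sums, so they are measurable.

We also use the partition of unity $\pi_a=\varphi_{2a}-\varphi_a$, $a=2^{-1},2^{-2},\dots$, on $0<|x|\le1$. The support of $\pi_a$ lies in $a\le|x|\le4a$.

In the next two steps we construct, on $\{k\le K\}$, a statistic $\tilde S$ with
$$\text{price}\lesssim_{\log}N^{-3\eta}/r,\qquad|\tilde S|\lesssim_{\log}1,\qquad\mathbb P(\tilde S\ne S_v,\ k\le K)\lesssim_{\log}\lambda q.\tag{B.5}$$
The probability bounds use an elementary fact. For a fixed number of vectors in the unit ball, the set on which the product of their lengths is at most $a$ has volume $O(a^d)$ times a power of $\log(e/a)$.

*Step 3: Case I.* If $u(x_j)=1$ and $u$ vanishes at all other sample points, (B.1) gives
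$$\nu_j=\mp\beta(x_j)[u,u].\tag{B.6}$$

For $s\le1$, let $I_j=\prod_{i\ne j}\{1-\varphi_b(x_i-x_j)\}$. Wherever $I_j\ne0$, identity (B.6) holds with $u=\varphi_{b/2}(\cdot-x_j)$. Thus $\tilde S=\sum_jI_j\nu_j$ has price $\lesssim_{\log}\ell^{-2s}b^{-2s}=N^{-3\eta}/r$. It equals $S_v$ unless two points are within distance $2b$. This proves (B.5).

For $s>1$, define $\tilde S$ by multiplying each $\nu_j$ by $\sum\prod_{i\ne j}\pi_{a_i}(x_j-x_i)$. The sum is over the $\lesssim_{\log}1$ dyadic tuples with $\prod_{i\ne j}a_i\ge b$. For each tuple, apply (B.6) with
$$u(y)=\prod_{i\ne j}\big\langle y-x_i,\ a_i^{-1}\Theta((x_j-x_i)/a_i)\big\rangle.$$
Here $\Theta$ is smooth, compactly supported and equal to $x/|x|^2$ on $1\le|x|\le4$. Since $\|u\|_*\lesssim1/b$, the price is $\lesssim_{\log}\ell^{-2s}b^{-2}=N^{-3\eta}/r$. We have $\tilde S=S_v$ unless $\prod_{i\ne j}|x_j-x_i|<4^Kb$ for some $j$. Again (B.5) follows.

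*Step 4: Case II.* Call a configuration *good* if both of the following hold.

- At most one pair of points is within distance $2b$.
- For either member of such a pair, the product of its distances to any one, two or three points outside the pair is at least $64b'$.

The probability of a bad configuration with $k\le K$ is $\lesssim_{\log}\lambda\{b^{2d}+(bb')^d\}\lesssim\lambda q$. On good configurations,
$$S_v=\sum_jI_j\nu_j+\sum_{i<j}\varphi_b(x_i-x_j)(\nu_i+\nu_j).\tag{B.7}$$
The first sum was handled in Step 3. Write the second as half a sum over ordered pairs, and consider the pair $(1,2)$.

Insert the partition $\sum\prod_{j\ge3}\pi_{a_j}(x_j-x_1)$. Let $e_1\le e_2\le e_3$ be the three smallest $a_j$, with missing entries set to one. Keep the $\lesssim_{\log}1$ tuples with $e_1e_2e_3\ge b'$. Nothing is discarded on a good configuration.

For a retained tuple, put $U_i=\varphi_{e_i/2}(\cdot-x_1)$. Since $e_1\ge b'\ge4b$, on the support of this term all three functions equal one at $x_1$ and $x_2$. At the other sample points, $U_1$ is zero, $U_2$ is nonzero at most once, and $U_3$ is nonzero at most twice.

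For $m=3$, (B.1) gives $\partial_{w_i}^2\partial_{w_j}\mathcal L(0)=0$ for $i\ne j$, and $\partial_{w_i}^3\mathcal L(0)=\nu_i$. Consequently,
$$[u,u',u'']=\sum_i(uu'u'')(x_i)\,\nu_i\tag{B.8}$$
whenever $u(x_i)u'(x_j)u''(x_l)=0$ for all distinct $i,j,l$. In particular, $[U_1,U_1,U_1]=\nu_1+\nu_2$.

This bracket is too expensive to use directly. By symmetry and multilinearity,
$$[U_1,U_1,U_1]=\mathcal B+3[U_2-U_1,U_2-U_1,U_3]-[U_3-U_1,U_3-U_1,U_3-U_1],$$
where
$$\mathcal B=6[U_1,U_2,U_3]-3[U_2,U_2,U_3]-3[U_1,U_3,U_3]+[U_3,U_3,U_3].$$
The functions $U_2-U_1$ and $U_3-U_1$ are nonzero at no more than one and two sample points, respectively. Hence (B.8) applies to the two brackets containing them, and
$$\nu_1+\nu_2=\mathcal B+\sum_{j\ge3}c_j\nu_j,\qquad c_j=\{3(U_2-U_1)^2U_3-(U_3-U_1)^3\}(x_j).$$
Here $\|c_j\|_*\lesssim1$. Replace each $\nu_j$ on the right by $I_j\nu_j$, which changes nothing on good configurations. Substituting in (B.7) defines $\tilde S$.

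By (B.4), each term of $\mathcal B$ has price
$$\lesssim_{\log}\ell^{-3s}(e_1e_2e_3)^{-s}\le\ell^{-3s}b'^{-s}=N^{-3\eta}/r.$$
The terms $c_jI_j\nu_j$ have the price found in Step 3. Every term is bounded on all configurations with $k\le K$. This proves (B.5).

*Step 5: conclusion.* Let $\sigma$ be $-r$ times the measure representing $\tilde S$. Its total variation is at most $N^{-2\eta}/2$ for large $N$. On $\{k>K\}$ we have $|S_v|+|\Lambda_a|\lesssim2^k$, so this event contributes $O(N^{-4})$ to the second moment. Therefore
$$\mathbb E\Big(rS_v+\int\Lambda_a\,d\sigma\Big)^2\lesssim_{\log}r^2\lambda q+N^{-4}.$$
Multiplied by $n_*$, this tends to zero by (B.2).

Finally, place mass $-\int d\sigma$ on the move that changes nothing. This makes the total mass zero and at most doubles the total variation. It also centers the residual, which cannot increase its second moment. ∎

**Proof of Lemma B.2.** The measures in Lemma B.1 are signed, and they depend on moves at neighboring sites. We combine them using an expansion in the spirit of polymer models (Kotecký and Preiss, 1986), whose positivity we verify directly.

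*Forests.* A *record* $(v,t,a)$ consists of a site, a time and a move. Build forests by inserting records one at a time. A new record at $v$ becomes the root of a tree whose children are all existing trees that contain a site adjacent to $v$. The times need not increase.

A root has at most $3^d$ children, and different trees in a forest act on disjoint regions. A forest $H$ therefore determines a field, by applying children before roots. We allow only trees with at most $B$ records, so all these fields are admissible. Call $v$ *free* in $H$ if an insertion at $v$ respects this limit.

Define a measure $\mathsf m$ on trees recursively. Sum over the root site $v$, and integrate over the possible unordered sets of children with their product measure. Given the field $\zeta$ of those children, give the root's time and move the measure
$$N^\eta\,dt\,|\sigma_{v,t,\zeta}|(da),\qquad 0\le t\le1.$$
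This has mass at most $N^{-\eta}$.

For a tree $T$, let $t_T$ be the time of its root. Let $w(T)=\pm N^{-\eta}$ have the sign of $\sigma_{v,t_T,\zeta}$ at the root's move. Define recursively
$$f_t(T)=1+\mathbb 1\{t_T\le t\}\,w(T)\prod_{T'\text{ child of }T}f_{t_T}(T').$$
For large $N$ we have $N^{-\eta}2^{3^d}\le1/2$, so induction gives $1/2\le f_t\le3/2$. Thus
$$\Pi_t(dH)=\prod_{T\in H}f_t(T)\,\mathsf m(dT)$$
is a finite positive measure on forests, including the empty forest.

*Evolution in $t$.* For fixed $H$, the product $\prod_Tf_t(T)$ changes only at root times, which are distinct almost everywhere. Its jump at $t_T$ is $w(T)$ times the corresponding product for the forest with that root deleted. Deleting a root is the inverse of inserting a record at a free site.

Let $\phi_t(H)$ be bounded, with a bounded derivative in $t$. Summing the jumps and integrating over forests gives, for $t'\le1$,
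$$\Pi_{t'}\phi_{t'}-\Pi_0\phi_0=\int_0^{t'}\!\!\int\Big[\partial_t\phi_t(H)+\sum_{v\text{ free}}\int\phi_t(H+(v,t,a))\,\sigma_{v,t,H}(da)\Big]\Pi_t(dH)\,dt.\tag{B.9}$$
Taking $\phi\equiv1$ shows that the total mass is constant. Normalize it to one.

*Blocked sites.* If $v$ is not free, its adjacent trees contain between $B$ and $3^dB$ records. There are only boundedly many arrangements of these records on sites. Deleting those trees leaves an allowed forest. Hence an arrangement with $j$ records has $\Pi_t$-probability at most $(2N^{-\eta})^j$, and
$$\Pi_t(v\text{ is not free})\lesssim N^{-\eta B}.$$

*Total variation.* Apply (B.9) with $\phi_t(H)=P_{t,H}(E)$, for any event $E$. The integrand equals
$$\mathbb E_{t,H}\Big[\mathbb 1_E\Big(\sum_{v\text{ free}}\mathcal R_v+\sum_{v\text{ not free}}rS_v\Big)\Big].$$
Given $H$, the residuals are centered, and residuals at nonadjacent sites are independent. The total variation distance between the two mixtures is therefore at most
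$$\big(3^dn_*\sup\mathbb E\mathcal R_v^2\big)^{1/2}+O(n_*N^{-\eta B}).$$
The first term tends to zero by Lemma B.1, and the second by the choice of $B$. ∎
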